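# No Memorization Without Fluctuation: Early Stopping Diffusion Models of Any Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized diffusion models can revisit their training set many times before they copy it. Favero, Sclocchi and Wyart observed that this delay is proportional to the dataset size $P$ and that, until it ends, models trained on disjoint data behave alike. Existing explanations analyze the dynamics of particular models. We prove an inequality that holds for every architecture, optimizer, diffusion process and data distribution. After $n$ epochs, two models trained on independent datasets are, on average and in any metric, at most $O(\sqrt n)$ times as far apart as two runs on the same dataset. We require only that the data loader shows a small fixed fraction of the examples at reduced random rates, and the statement is false without this. The proof replaces the entire training set in $O(\sqrt n)$ steps, whatever $P$, each of which is exactly a change of random seed. It follows that a procedure with batch size $B$ and small run-to-run fluctuation $\rho$ needs $\Omega(P/(B\rho^2))$ steps to copy its data or to separate its train and validation losses. When $\rho^2\propto1/B$, as we prove for lazy SGD with bounded residuals, the batch size cancels. The square root is optimal, and for Euclidean distances we find the asymptotically optimal constant.

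## 1 Introduction

The minimizer of the empirical diffusion loss generates only training examples, yet large networks trained on this loss produce novel samples for a long time. Favero et al. (2025) documented this for images, text and formal grammars. One of their CIFAR-10 models has a copy rate of about 1% after two thousand passes over its data. They track three signatures of memorization:

1. The train and validation losses separate.
2. Models trained on disjoint datasets stop agreeing.
3. Generated samples become copies.

The signatures appear together, at a time $\tau_{\rm mem}\propto P$. In their one-hidden-layer experiments, this time does not depend on the batch size.

The same behavior is seen in U-Nets and transformers, with SGD and Adam, and with Gaussian and discrete noise. Its explanations are much more specific, and rest mostly on the spectrum of a kernel or a random-feature matrix (Favero et al., 2025; Bonnaire et al., 2025; Latourelle-Vigeant et al., 2026). Agreement across datasets is especially hard to explain. It holds while the models are still far from the population score, so it cannot be deduced from their accuracy.

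We ask what can be proved with no assumption on the model. A bound on $\tau_{\rm mem}$ alone is impossible, since an algorithm may return the first example it reads. That algorithm, however, changes its output whenever the minibatches are redrawn. We show that every way of memorizing quickly has this feature. Our contributions are the following.

- **A universal inequality.** After $n$ epochs, the effect of replacing the whole dataset is at most $O(\sqrt n)$ times the effect of changing the seed. The factor does not depend on the dataset size, the dimension, the model or the metric (Theorem 1).
- **One bound for the three signatures.** The same factor controls the train–validation gap and the copy rate. This gives a linear lower bound on $\tau_{\rm mem}$ for every procedure with small run-to-run fluctuations (Corollary 2).
- **Two explicit cases.** For arbitrary data, the generated distribution is nearly independent of the training set for a time linear in $P$. We prove this for lazy SGD with bounded residuals, and for a gated model whose tangent kernel evolves (Propositions 4 and 5).
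- **Optimality.** The perfect memorizer attains the factor $\sqrt n$. For squared Euclidean distances the best factor is asymptotically $4n$ (Theorem 3 and Proposition 6).

We do not bound the fluctuations of a fully trained deep network. For such networks the result is an unconditional inequality whose right-hand side can be measured by retraining on the same data.

## 2 Diffusion Models and Their Training Streams

A diffusion model learns a denoiser $f_\theta(y)$, where $y$ comprises a corrupted example and its noise level. A sampler turns the denoiser into a distribution $Q_\theta$ of generated data. Our main results use nothing else about the model, but they need a precise description of how it reads its data. Throughout, spaces are standard Borel, maps are measurable, and ${\rm TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

**Data loaders.** A training set $S=(x_i,u_i)_{i\le P}$ has $P$ *slots*. Slot $i$ holds an example $x_i\sim q$ and a *level* $u_i$, uniform on $[0,1]$. All these variables are independent.

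In each run, the loader draws independent *exposure records* $e_i\sim\nu_{u_i}$, which say when each example is shown. Records lie in a countable set, and the record $0$ means "never shown". We assume

$$\nu_0=\delta_0,\qquad {\rm TV}(\nu_u,\nu_{u'})\le\Lambda|u-u'| \tag{1}$$

for some $\Lambda>0$. Fix $\varepsilon\in(0,1]$ and let $a(u)=\min(u/\varepsilon,1)$. We have two loaders in mind.

- **Minibatch loader.** At each of $\tau$ steps, example $i$ enters the batch a Poisson number of times, with mean $a(u_i)^2B/P$. The number of epochs is $n=\tau B/P$, and (1) holds with $\Lambda=\sqrt n/\varepsilon$.
- **Epoch loader.** In each of $n$ passes, example $i$ is kept with probability $\sin^2(\pi a(u_i)/2)$. The kept examples may be shuffled and batched in any way. Here (1) holds with $\Lambda=\pi\sqrt n/(2\varepsilon)$.

In both cases, an expected fraction $1-\varepsilon$ of the examples is treated exactly as in ordinary training. We refer to the ordinary loaders, where $a\equiv1$, as the case $\varepsilon=0$.

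**Training algorithms.** The *stream* $Z=(z_i)_{i\le P}$ has $z_i=(e_i,x_i)$ if $e_i\ne0$, and a blank entry otherwise. A training algorithm is any map $\theta=\mathcal A(Z,\omega)$. The independent variable $\omega$ contains the initialization, shuffling, diffusion noise and dropout. Any fixed part of $\omega$ may be shared by all runs, with the rest redrawn each time.

The algorithm may use adaptive steps, average its weights, or return all its checkpoints. It cannot read the levels, or examples that were never shown.

**Two experiments.**

- A *rerun pair* consists of two streams drawn independently from the same $S$. We write $\theta,\theta'$ for the resulting models.
- A *swap pair* consists of streams drawn independently from $(x_i,u_i)_i$ and $(\tilde x_i,u_i)_i$, where the $\tilde x_i\sim q$ are fresh examples. We write $\theta,\tilde\theta$ for the resulting models.

The swap pair is the disjoint-data experiment of Kadkhodaie et al. (2024) and Favero et al. (2025). The rerun pair measures only optimization noise. With the minibatch loader, it compares two runs of online learning on one fixed distribution.

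## 3 Replacing the Training Set by Changing the Seed

**Theorem 1.** *Assume (1) and set $M=8\lceil2\Lambda\rceil$. For every $P$ and $q$, there are jointly distributed streams $Z_0,\dots,Z_M$ such that each $(Z_{j-1},Z_j)$ is a rerun pair and $(Z_0,Z_M)$ is a swap pair.*

*Consequently, for every algorithm, every pseudometric $D$ on its outputs, and every $p\in[1,\infty]$,*

$$\|D(\theta,\tilde\theta)\|_{L^p}\le M\,\|D(\theta,\theta')\|_{L^p}. \tag{2}$$

*For the minibatch loader, $M\le16\sqrt n/\varepsilon+8$.*

The distance $D$ may compare weights, scores, samples generated from common noise, or the laws $Q_\theta$.

**Where the square root comes from.** A stream determines $a(u_i)$ only up to an error of order $1/\sqrt n$. We can therefore move a level by that amount and reuse the stream. After $O(\sqrt n)$ moves the level reaches zero, where the example is invisible and can be exchanged. The level then climbs back.

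The difficulty is to do this for all slots at once. Treating them one by one loses a factor $P$. Moving them together in an approximate coupling fails, because the errors add up over slots. Letting each level perform a random walk takes order $n$ steps.

In Appendix A, each level instead travels around a circle on a deterministic schedule, with a hidden random direction and a hidden random parity. Averaging over these two bits gives exactly the right law at every step. Exactness is preserved under products, so $P$ disappears.

**Copies and losses.** Let $c\le1$ be a metric on samples, and let $W_c(Q,Q')$ be the supremum of $\int T\,d(Q-Q')$ over functions $T$ that are 1-Lipschitz for $c$. Define

$$\rho_{\rm gen}=\mathbb E\,W_c(Q_\theta,Q_{\theta'}).$$

This is at most the mean distance between the samples that two reruns generate from common noise. For the discrete metric, $W_c={\rm TV}$.

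A *copy detector* is a function $T(X;x_1,\dots,x_P)\in[0,1]$ that is 1-Lipschitz in the sample $X$. With the discrete metric every test qualifies, whether it looks for verbatim copies, shared patches or paraphrases.

For a per-example loss $\ell$ and a fresh $x\sim q$, define

$$\rho_{\rm tr}=\frac1P\sum_i\mathbb E|\ell(\theta,x_i)-\ell(\theta',x_i)|,\qquad \rho_{\rm val}=\mathbb E|\ell(\theta,x)-\ell(\theta',x)|.$$

**Corollary 2.** *Under (1), the following hold for every algorithm.*

*(i) For $X\sim Q_\theta$ and every copy detector,*

$$\mathbb E\,T(X;x_1,\dots,x_P)-\mathbb E\,T(X;\tilde x_1,\dots,\tilde x_P)\le M\rho_{\rm gen}. \tag{3}$$

*(ii) The expected train and validation losses, when finite, differ by at most*

$$\frac1P\sum_i\mathbb E|\ell(\theta,x_i)-\ell(\tilde\theta,x_i)|\le M(\rho_{\rm tr}+\rho_{\rm val}).$$

We call the left side of (3) the *excess copy rate*. The term subtracted is the rate of accidental matches with held-out data. For exact copies in the Random Hierarchy Model studied by Favero et al., it is at most $P$ divided by the number of valid strings, which is exponential in their length.

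**The linear law.** Use the minibatch loader, and let $\tau_{\rm mem}$ be the first step at which the excess copy rate reaches $\delta$. Suppose that $\rho_{\rm gen}\le\rho\le\delta/16$ at that step. Then (3) gives $\delta\le16\rho\sqrt n/\varepsilon+\delta/2$, that is,

$$\boxed{\ \tau_{\rm mem}\ \ge\ \Big(\frac{\varepsilon\delta}{32}\Big)^2\,\frac{P}{B\rho^2}.\ } \tag{4}$$

The same calculation applies to the loss gap and to disagreement across datasets, each with its own fluctuation.

Equation (4) also shows why the number of visits to an example need not set the memorization time. Doubling $B$ doubles the number of visits per step. If it also halves $\rho^2$, the bound is unchanged. In particular, $\rho^2\lesssim\eta/B$ at learning rate $\eta$ gives $\eta\tau_{\rm mem}\gtrsim P$.

**Removing the noise floor.** Two runs of a deep network also differ for reasons unrelated to how often each example was drawn, such as initialization. For Euclidean distances this contribution can be subtracted.

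Let $N_i$ be the number of times example $i$ is shown. A *shuffle pair* consists of two runs with the same examples and the same counts $N_i$, in which the times of the visits are redrawn. For a square-integrable, Hilbert-valued observable $F(\theta)$, let $\Delta_{\rm swap}$, $\Delta_{\rm rerun}$ and $\Delta_{\rm shuffle}$ be its mean squared differences in the three experiments. Here $\omega$ is redrawn entirely in each run.

**Theorem 3.** *In the minibatch loader, replace $a(u_i)$ by $g_i$, the absolute value of a standard normal variable. Then, for every algorithm and every $F$,*

$$\Delta_{\rm swap}-\Delta_{\rm rerun}\ \le\ 4n\,(\Delta_{\rm rerun}-\Delta_{\rm shuffle}). \tag{5}$$

**The ordinary loader.** Section 5 shows that (2) fails at $\varepsilon=0$. The loss bound survives under a uniform hypothesis. Suppose that

$$\mathbb E\big[|\ell(\theta,x)-\ell(\theta',x)|\,\big|\,S\big]\le\rho$$

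for all $x$ and all $S$, using the loader with $\varepsilon=1/2$. Then the expected train–validation gap under the *ordinary* loader is at most $4M\rho$, with $M$ computed at $\varepsilon=1/2$ (Appendix A).

## 4 Theoretical Analysis: Two Models with Computable Fluctuations

This section places no distributional assumption on the data beyond the stated bounds, and the model need not be close to the population score. The results therefore cover the regime of partial generalization.

**From denoisers to samples.** Consider a sampler with finitely many steps. Suppose that step $j$ depends on the model only through one value $f(y_j)$, and that its law is $L_j$-Lipschitz in that value for total variation. This holds for ancestral Gaussian steps with positive variance. It also holds for unmasking steps that project $f(y_j)$ onto the probability simplex.

Put $C_s=\sum_jL_j$. Let $f$ be random and $\bar f$ fixed, and couple their samplers maximally until the first disagreement. The inputs visited by the $\bar f$-sampler are independent of $f$, so

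$$\mathbb E\,{\rm TV}(Q_f,Q_{\bar f})\le C_s\sup_y\big(\mathbb E|f(y)-\bar f(y)|^2\big)^{1/2}. \tag{6}$$

An undertrained sampler leaves the support of the data. This is why we need variance bounds at every input $y$.

**Lazy SGD.** Let $f_\theta(y)=f_0(y)+\Phi(y)\theta$, with $\|\Phi(y)\|_{\rm HS}\le\kappa$ and a fixed initialization. Each visit to an example produces a fresh noisy input $y$ and a target $t$. With the minibatch loader, the update is

$$\theta_{k+1}=\theta_k-\frac\eta B\sum_{(y,t)\in\text{batch}}\Phi(y)^\top\big(f_{\theta_k}(y)-t\big).$$

**Proposition 4.** *Let $\eta\le\kappa^{-2}$. Assume that $\mathbb E[|f_{\theta_k}(y)-t|^2\mid S]\le R^2$ for all $k<\tau$ and all pairs $(y,t)$ that training can produce. Then ${\rm Var}(f_{\theta_\tau}(y)\mid S)\le\kappa^2R^2\eta/B$ at every $y$, and*

$$\mathbb E\,{\rm TV}(Q_\theta,Q_{\tilde\theta})\le16\,C_s\kappa R\left(\frac2\varepsilon\sqrt{\frac{\eta\tau}P}+\sqrt{\frac\eta B}\right).$$

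*The same quantity bounds the excess copy rate of every detector.*

Here the variance of a vector is the sum of its coordinate variances. Training time enters only through $\eta\tau/P$, and the batch size affects only a time-independent floor.

**A model with an evolving kernel.** Let $\varphi_1,\dots,\varphi_r$ be arbitrary fixed denoisers, for instance deep networks, with no bound on $r$. Set $f_v=\sum_j\pi_j\varphi_j$, where $\pi={\rm softmax}(v)$. From a fixed initialization, train at full batch by

$$\dot v=-\nabla_\pi L,\qquad L=\frac1{2P}\sum_ig_i^2\,\mathbb E_i|f_v(y)-t|^2.$$

The weights $g_i$ are those of Theorem 3, and $\mathbb E_i$ averages over the diffusion noise applied to $x_i$. Up to a factor 4 in time, this is gradient flow on unit-norm gains $b_j$ with $\pi_j=b_j^2$. Its tangent kernel is the covariance of the $\varphi_j$ under $\pi$, which can change completely as features are selected.

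**Proposition 5.** *Suppose that $|\varphi_j(y)|\le1$ and $|t|\le1$. The averaged denoiser $f^{\rm av}=\tau^{-1}\int_0^\tau f_{v_s}\,ds$ satisfies*

$${\rm Var}\big(f^{\rm av}(y)\big)\le8\tau/P\quad\text{for every }y,$$

*where the variance is over examples and weights. Two such models trained on independent examples generate laws at expected total variation distance at most $2C_s\sqrt{8\tau/P}$.*

This statement needs no capacity bound and no hypothesis on the trajectory.

## 5 What Cannot Be Improved

**Proposition 6.** *In (a)–(c), let $q$ have no atoms.*

*(a) **The square root.** Consider the perfect memorizer $Q\propto\sum_iN_i\delta_{x_i}$. As $P\to\infty$, its expected swap distance in total variation tends to 1. Its expected rerun distance has upper limit at most $\sqrt{6/n}$ for the minibatch loader, and at most $\varepsilon\sqrt{2/n}$ for the epoch loader.*

*(b) **The constant 4.** Replace $a(u_i)^2$ in the minibatch loader by any i.i.d. nonnegative weights of mean one. Some observable has $\Delta_{\rm shuffle}=0$ and*

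$$\Delta_{\rm swap}\ge4(\sqrt{n+1}-1)^2\,\Delta_{\rm rerun}>0.$$

*(c) **The reduced rates.** There is an observable $F\in[-1,1]$ whose variance between runs is at most $3/\sqrt P$, for all examples and all Poisson sampling rates. Yet, with the ordinary minibatch loader and $n\ge2\log P$, its expected swap distance stays bounded away from zero as $P\to\infty$.*

*(d) **The coupling.** Suppose that examples and exposure records take finitely many values. If (2) holds at $p=1$ with a constant $C$, for all $P$, all algorithms and all pseudometrics, then a chain as in Theorem 1 exists with at most $C$ links.*

By (a), the factor $\sqrt n/\varepsilon$ is optimal for the epoch loader up to an absolute constant. Part (c) shows that even a uniform noise bound does not imply agreement across datasets at $\varepsilon=0$. For any fixed $\varepsilon>0$, however, the conclusion covers all examples, including those shown at the full rate. Part (d) says that, in the finite setting, the best universal constant is exactly the length of the shortest chain.

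## 6 Related work

**Memorization times.** Favero et al. (2025) derive their linear law from a Rayleigh quotient of a kernel operator, and Bonnaire et al. (2025) from random-feature asymptotics. Urfin et al. (2026) study the spectrum of the tangent Gram matrix. Latourelle-Vigeant et al. (2026) characterize lazy training in high dimension, and Farghly et al. (2026) study early stopping in a linear model. For supervised two-layer networks, Montanari and Urbani (2025) identify a slow overfitting timescale. Such analyses also describe how overfitting eventually occurs, which ours does not. Our inequality is one-sided, but it holds for all models and for generated samples.

**Agreement across training sets.** This phenomenon was reported by Kadkhodaie et al. (2024) and Zhang et al. (2024). Garnier-Brun et al. (2026) follow its breakdown during training, and Wang et al. (2026) compute it for linear denoisers. Pai et al. (2026) bound copying above a baseline by the information that a model holds about its dataset. In classification, Jiang et al. (2022) relate disagreement between reruns to test error under a calibration assumption.

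**Stability and replicability.** Stability bounds for SGD rely on regularity of the loss (Hardt et al., 2016; for diffusion, Farghly et al., 2025). The closest assumption-free result known to us is the bagging theorem of Soloff et al. (2024). Its bound is proportional to the odds that an example is sampled, which grow like $e^n$ over $n$ epochs of sampling with replacement. Replicability (Impagliazzo et al., 2022) asks for agreement between runs on independent samples. Theorem 1 shows that this property degrades by only $O(\sqrt n)$ when a dataset is recycled $n$ times through our loaders.

**Origins of the techniques.** Moving levels around a circle is inspired by the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986), and by the subadditivity of rotation sensitivity (Kindler and O'Donnell, 2012). Exposure counts have no rotational symmetry. The exact chain that replaces it is the new ingredient.

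Random inclusion rates with an arcsine law appear in fingerprinting codes (Tardos, 2008). Theorem 3 combines a Cramér–Rao argument with the Gaussian Poincaré and Efron–Stein inequalities. The variance recursion behind Proposition 4 is standard for least squares (Bach and Moulines, 2013).

## 7 Conclusion

After $n$ epochs with a mildly randomized loader, a model can depend on its dataset only $O(\sqrt n)$ times more than it depends on its seed. Agreement across datasets, agreement of train and validation losses, and absence of copies thus follow from small run-to-run fluctuations, for a time linear in $P$. It remains to determine how these fluctuations scale with learning rate and batch size in deep networks. That question concerns optimization on a fixed distribution, and it can be studied without a second dataset.

## A Proof of Theorem 1 and Corollary 2

**The two loaders.** Two laws with Hellinger affinity $A$ are at total variation distance at most $\sqrt{1-A^2}$. Write $a=a(u)$ and $a'=a(u')$.

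- For the minibatch loader, $A=\exp(-n(a-a')^2/2)$, so ${\rm TV}\le\sqrt n\,|a-a'|$.
- For the epoch loader, $A=\cos^n(\pi(a-a')/2)$, so ${\rm TV}\le\frac\pi2\sqrt n\,|a-a'|$.

Since $a(\cdot)$ is $1/\varepsilon$-Lipschitz, (1) follows.

### A.1 One slot

Set $m=\lceil2\Lambda\rceil$ and $h=1/m$, so that $\Lambda h\le1/2$. On the circle $\mathbb T=\mathbb R/2\mathbb Z$, let $|\phi|\in[0,1]$ be the distance from $\phi$ to $0$.

**Laws for moving and resting.** For $\phi\in\mathbb T$, define a law $\gamma_\phi$ on records as follows.

- If the arc $[\phi,\phi+h]$ contains $0$, let $\gamma_\phi=\delta_0$.
- Otherwise, let $\gamma_\phi$ be the pointwise minimum of $\nu_{|\phi|}$ and $\nu_{|\phi+h|}$, normalized to mass one.

In the first case, (1) shows that both endpoint laws give mass at least $1/2$ to the record $0$. In the second, their minimum has mass at least $1/2$. Hence

$$\gamma_\phi\le2\nu_{|\phi|},\qquad \gamma_\phi\le2\nu_{|\phi+h|},\qquad \gamma_{-\phi-h}=\gamma_\phi. \tag{7}$$

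The last identity holds because reflecting an arc exchanges the levels of its endpoints. By (7),

$$r_\phi:=2\nu_{|\phi|}-\tfrac12(\gamma_\phi+\gamma_{\phi-h})$$

is nonnegative, has mass one, and satisfies $r_{-\phi}=r_\phi$.

**The schedule.** Draw independently a uniform phase $\phi_0\in\mathbb T$, a uniform bit $b$, and examples $x,\tilde x\sim q$. For $j=1,\dots,4m$:

- if $j+b$ is even, *move*: set $\phi_j=\phi_{j-1}+h$ and draw $e^{(j)}\sim\gamma_{\phi_{j-1}}$;
- otherwise, *rest*: set $\phi_j=\phi_{j-1}$ and draw $e^{(j)}\sim r_{\phi_{j-1}}$.

There are exactly $2m$ moves, so $\phi_{4m}=\phi_0$. Exactly one move, at a step $j_*$, has $0\in(\phi_{j_*-1},\phi_{j_*}]$. At that step $e^{(j_*)}=0$. Define

$$u^{(j)}=|\phi_j|,\qquad x^{(j)}=\begin{cases}x,&j<j_*,\\ \tilde x,&j\ge j_*.\end{cases}$$

**Lemma 7.** *For $1\le j\le4m$, both $(x^{(j-1)},u^{(j-1)},e^{(j)})$ and $(x^{(j)},u^{(j)},e^{(j)})$ have the law of a slot with its exposure record. They produce the same stream entry.*

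*Proof.* Given $b$, each $\phi_j$ is a fixed rotation of $\phi_0$. It is therefore uniform and independent of $b$.

Condition on $u^{(j-1)}=u$. The phase $\phi_{j-1}$ is $u$ or $-u$ with equal probability. Independently, step $j$ is a move with probability $1/2$. By (7), the law of $e^{(j)}$ is

$$\tfrac14(\gamma_u+\gamma_{-u})+\tfrac12r_u=\tfrac14(\gamma_u+\gamma_{u-h})+\tfrac12r_u=\nu_u.$$

Condition instead on $u^{(j)}=u$. A move must have started at $u-h$ or $-u-h$, so the law is

$$\tfrac14(\gamma_{u-h}+\gamma_{-u-h})+\tfrac12r_u=\tfrac14(\gamma_{u-h}+\gamma_u)+\tfrac12r_u=\nu_u.$$

The examples $x,\tilde x$ are independent of the phases, the bit and the records. Each $x^{(j)}$ therefore has law $q$ and is independent of those variables. Finally, the example changes only at step $j_*$, where the stream entry is blank. ∎

### A.2 All slots

Run $P$ independent copies of this construction. They give training sets $S^{(0)},\dots,S^{(4m)}$ and streams $V^{(1)},\dots,V^{(4m)}$. By Lemma 7 and independence across slots, each of $(S^{(j-1)},V^{(j)})$ and $(S^{(j)},V^{(j)})$ has the law of a training set with one of its streams.

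For each $j$, draw a further stream $Y^{(j)}$ from $S^{(j)}$ using fresh randomness. Let $Z_0,\dots,Z_M$ be the sequence

$$Y^{(0)},\,V^{(1)},\,Y^{(1)},\,V^{(2)},\,\dots,\,V^{(4m)},\,Y^{(4m)}.$$

It has $M=8m$ links. Each link joins some $Y^{(j)}$ to $V^{(j)}$ or $V^{(j+1)}$. Given $S^{(j)}$, these are two independent streams from $S^{(j)}$, so they form a rerun pair. The sets $S^{(0)}$ and $S^{(4m)}$ have the same levels and independent examples, so the two ends form a swap pair.

Train a model $\theta_k$ on each $Z_k$, sharing and redrawing the parts of $\omega$ as prescribed. Then $D(\theta_0,\theta_M)\le\sum_kD(\theta_{k-1},\theta_k)$, and Minkowski's inequality gives (2). ∎

### A.3 Copies and losses

**Proof of Corollary 2(i).** Write $x=(x_1,\dots,x_P)$. The swap experiment is symmetric in its two datasets. The left side of (3) therefore equals

$$\mathbb E\int T(\cdot\,;x)\,d(Q_\theta-Q_{\tilde\theta})\le\mathbb E\,W_c(Q_\theta,Q_{\tilde\theta}).$$

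Apply (2). ∎

**Proof of Corollary 2(ii).** The model $\tilde\theta$ has the law of $\theta$ and is independent of $x_i$. Thus $\mathbb E\,\ell(\tilde\theta,x_i)$ is the expected validation loss.

Fix a link $k$ of the chain, attached to $S^{(j)}$, and put $G(x)=|\ell(\theta_{k-1},x)-\ell(\theta_k,x)|$. Let $A$ be the event that slot $i$ has not been exchanged by step $j$. Then

$$\mathbb E[G(x_i)1_A]\le\mathbb E\,G(x_i^{(j)}),$$

and the right side averages over $i$ to $\rho_{\rm tr}$.

On $A^c$, both streams are built from the examples of $S^{(j)}$, and so do not use the variable $x_i$. This variable is independent of all other randomness in the construction. We may replace it by a fresh example, which gives $\mathbb E[G(x_i)1_{A^c}]\le\rho_{\rm val}$. Summing over the $M$ links proves the claim. ∎

**The ordinary loader.** Fix $i$ and condition on the other examples. Give them level 1, and regard their exposure records as a redrawn part of $\omega$. Corollary 2(ii), applied to the single slot $i$ with $\varepsilon=1/2$, gives

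$$\mathbb E|\ell(\theta,x_i)-\ell(\tilde\theta,x_i)|\le2M\rho.$$

On the event $u_i\ge1/2$, both runs use the ordinary loader. Conditioning on this event costs a factor 2, and $\tilde\theta$ remains independent of $x_i$. Averaging over $i$ gives the bound $4M\rho$. ∎

## B Proof of Theorem 3

**Lemma 8.** *Let $f(x,g)$ be bounded and continuously differentiable in $g\in[0,\infty)^P$. Suppose that $f$ does not depend on $x_i$ when $g_i=0$. For independent $x_i\sim q$ and half-normal $g_i$,*

$${\rm Var}f\le\mathbb E\sum_i(\partial_{g_i}f)^2.$$

*Proof.* The Efron–Stein inequality bounds ${\rm Var}f$ by the sum of the expected variances in the individual slots. So fix all slots but $i$, and let $f_*$ be the value of $f$ at $g_i=0$. The variance in slot $i$ is at most $\mathbb E(f-f_*)^2$.

For each $x_i$, extend $f-f_*$ to an odd function $\psi$ of $g_i\in\mathbb R$. It has mean zero under the standard Gaussian law. The Gaussian Poincaré inequality ${\rm Var}\,\psi\le\mathbb E\psi'^2$ now gives $\mathbb E(f-f_*)^2\le\mathbb E(\partial_{g_i}f)^2$. ∎

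Let $G(x,N)=\mathbb E[F\mid x,N]$. Given the counts, the visits are allocated uniformly among the steps, independently of $g$. Also, $G$ does not depend on $x_i$ when $N_i=0$. Put $f(x,g)=\mathbb E[G\mid x,g]$. The law of total variance gives

$$\Delta_{\rm swap}-\Delta_{\rm rerun}=2\,\mathbb E\,{\rm Var}(f\mid g)\le2\,{\rm Var}f,$$

$$\Delta_{\rm rerun}-\Delta_{\rm shuffle}=2\,\mathbb E\,{\rm Var}(G\mid x,g).$$

It remains to show that ${\rm Var}f\le4n\,\mathbb E\,{\rm Var}(G\mid x,g)$. By expanding in an orthonormal basis and truncating, we may take $G$ scalar and bounded.

Given $(x,g)$, the counts $N_i$ are independent Poisson variables with means $ng_i^2$. Differentiating their law gives

$$\partial_{g_i}f=\mathbb E[G\,s_i\mid x,g],\qquad s_i=\frac{2(N_i-ng_i^2)}{g_i}.$$

The $s_i$ are conditionally independent and centered, each with variance $4n$. Bessel's inequality yields

$$\sum_i(\partial_{g_i}f)^2\le4n\,{\rm Var}(G\mid x,g).$$

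Lemma 8 completes the proof. ∎

## C Proofs for the Two Models

**Proof of Proposition 4.** Condition on $S$, and set

$$H=\frac1P\sum_ia(u_i)^2\,\mathbb E_i[\Phi^\top\Phi],\qquad 0\preceq H\preceq\kappa^2I.$$

The conditional mean of an update is affine in $\theta_k$. Hence

$$\theta_\tau-\mathbb E\theta_\tau=\sum_{k<\tau}(I-\eta H)^{\tau-1-k}\zeta_k,\qquad \zeta_k=\theta_{k+1}-\mathbb E[\theta_{k+1}\mid\theta_k],$$

where the $\zeta_k$ are martingale differences. For a fixed vector $w$, the variance formula for Poisson sums and the residual bound give

$$\mathbb E\langle w,\zeta_k\rangle^2=\frac{\eta^2}{BP}\sum_ia(u_i)^2\,\mathbb E\,\mathbb E_i\langle\Phi(y)w,\,f_{\theta_k}(y)-t\rangle^2\le\frac{\eta^2R^2}B\langle w,Hw\rangle.$$

For $0\le\eta\lambda\le1$ we have $\sum_{j\ge0}\eta\lambda(1-\eta\lambda)^{2j}\le1$. Orthogonality of the martingale differences therefore gives

$${\rm Var}\langle w,\theta_\tau\rangle\le\eta R^2|w|^2/B.$$

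Summing over the rows of $\Phi(y)$ proves the variance bound.

Apply (6) with $\bar f=\mathbb E[f_{\theta_\tau}\mid S]$. The expected total variation distance between reruns is at most $2C_s\kappa R\sqrt{\eta/B}$. Theorem 1 and Corollary 2, with $n=\tau B/P$, give the remaining claims. ∎

**Proof of Proposition 5.** Let $\Phi(y)$ have columns $\varphi_j(y)$. Put

$$w_i=g_i^2,\qquad H_i=\mathbb E_i[\Phi^\top\Phi],\qquad H=\frac1P\sum_iw_iH_i,\qquad \Gamma_s={\rm diag}(\pi_s)-\pi_s\pi_s^\top\succeq0.$$

The derivative $\xi=\partial_{w_i}v$ starts at zero and solves

$$\dot\xi=-H\Gamma_s\xi+\beta_{i,s},\qquad \beta_{i,s}=\frac1P\,\mathbb E_i[\Phi^\top(t-f_{v_s})].$$

Fix an input. Let $F$ be one coordinate of $f^{\rm av}$ at that input, and let $\alpha$ be the corresponding row of $\Phi$. Then $\partial_{w_i}F=\tau^{-1}\int_0^\tau\alpha^\top\Gamma_s\xi_s\,ds$. Define the adjoint variable by

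$$-\dot p=\Gamma_s(\alpha/\tau-Hp),\qquad p_\tau=0.$$

Integrating $\frac d{ds}\langle p,\xi\rangle$ gives $\partial_{w_i}F=\int_0^\tau\langle p_s,\beta_{i,s}\rangle\,ds$.

Although $\Gamma_s$ changes with time, $H$ does not. Completing the square gives

$$-\frac d{ds}\,p^\top Hp=2(Hp)^\top\Gamma_s(\alpha/\tau-Hp)\le\frac{\alpha^\top\Gamma_s\alpha}{2\tau^2}.$$

Thus $p_s^\top Hp_s\le A/(2\tau^2)$, where $A=\int_0^\tau\alpha^\top\Gamma_s\alpha\,ds$. Residuals have norm at most 2, so the Cauchy–Schwarz inequality gives

$$\sum_i(\partial_{g_i}F)^2=4\sum_iw_i(\partial_{w_i}F)^2\le\frac{16\tau}P\int_0^\tau p_s^\top Hp_s\,ds\le\frac{8A}P.$$

Summed over output coordinates, $\alpha^\top\Gamma_s\alpha$ is the variance of $\varphi_j(y)$ under $j\sim\pi_s$, which is at most 1. Lemma 8 now gives the bound $8\tau/P$. The statement about samples follows from (6) with $\bar f=\mathbb Ef^{\rm av}$ and the triangle inequality. ∎

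## D Proof of Proposition 6

We use the Poisson Poincaré inequality (Last and Penrose, 2017). For independent Poisson variables $N_i$ it states that

$${\rm Var}\,G(N)\le\mathbb E\sum_iN_i\big(G(N)-G(N-\mathbf 1_i)\big)^2, \tag{8}$$

where $\mathbf 1_i$ is the $i$-th unit vector. In (b) and (c), fix a function $s$ with values $\pm1$ and mean zero under $q$.

**(a)** Define $Q$ arbitrarily if no example is shown, an event of vanishing probability. Independent datasets are almost surely disjoint, so the swap distance tends to 1. For a rerun,

$${\rm TV}(Q,Q')\le\frac{\sum_i|N_i-N_i'|}{\sum_iN_i}.$$

By the law of large numbers and ${\rm TV}\le1$, the expected distance has upper limit at most $\mathbb E|N_1-N_1'|/\mathbb EN_1$.

- For the minibatch loader, the numerator is at most $\sqrt{2\,\mathbb EN_1}$, and $\mathbb EN_1\ge n/3$.
- For the epoch loader, the numerator is at most $\varepsilon\sqrt{n/2}$, and $\mathbb EN_1\ge n/2$.

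**(b)** Take $F=\sum_is(x_i)(\sqrt{N_i+1}-1)$. It depends only on the examples and the counts, so $\Delta_{\rm shuffle}=0$. Since $N(\sqrt{N+1}-\sqrt N)^2\le1/4$, inequality (8) gives $\Delta_{\rm rerun}\le P/2$. Independence of the signs and Jensen's inequality give

$$\Delta_{\rm swap}=2P\,\mathbb E(\sqrt{N_1+1}-1)^2\ge2P(\sqrt{n+1}-1)^2.$$

**(c)** Let ${\rm clip}$ denote truncation to $[-1,1]$, and define

$$U=\sum_is(x_i)(1-2^{-N_i}),\qquad J=\sum_{i:N_i\ge1}2^{-N_i},\qquad F={\rm clip}\Big(\frac U{\sqrt P}\Big)\Big(1-\frac J{\sqrt P}\Big)_+.$$

Removing one visit to slot $i$ changes each of $U$ and $J$ by $2^{-N_i}$ in absolute value. It therefore changes $F$ by at most $2^{1-N_i}/\sqrt P$, and not at all if $J>\sqrt P+1/2$. Since $\sum_iN_i4^{-N_i}\le J/2$, inequality (8) gives

$${\rm Var}(F\mid S)\le\frac2P\Big(\sqrt P+\frac12\Big)\le\frac3{\sqrt P}$$

for all sampling rates.

With the ordinary loader, $\mathbb E\sum_i2^{-N_i}=Pe^{-n/2}\le1$. Thus $F-{\rm clip}(\sum_is(x_i)/\sqrt P)\to0$ in $L^1$. By the central limit theorem, the two outputs of a swap pair converge in law to independent clipped normal variables. Their expected distance is positive.

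**(d)** Let $\mu_{\rm re}$ and $\mu_{\rm sw}$ be the joint laws of one slot's two stream entries in a rerun pair and in a swap pair. Join two streams by an edge when the empirical law of their $P$ pairs of entries is within $P^{-1/3}$ of $\mu_{\rm re}$ in total variation. This relation is symmetric because $\mu_{\rm re}$ is.

Let the algorithm return its stream, and let $D$ be the graph distance truncated at $\lfloor C\rfloor+1$. A rerun pair is joined by an edge with probability tending to one, so its expected distance is at most $1+o(1)$. The expected swap distance is then at most $C+o(1)$. Since $C<\lfloor C\rfloor+1$, a swap pair is at distance at most $\lfloor C\rfloor$ with probability bounded away from zero.

For large $P$, some such pair also has empirical law within $P^{-1/3}$ of $\mu_{\rm sw}$. Choose a path of length at most $\lfloor C\rfloor$ joining it, and form the empirical law of the $P$ trajectories followed by the slots along this path. On a subsequence, the length is constant and these laws converge.

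The limit is a one-slot chain whose consecutive entries have law $\mu_{\rm re}$ and whose endpoints have law $\mu_{\rm sw}$. Independent copies of it give the required chain for every $P$. ∎

## References

- Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.
- Bonnaire, T., Urfin, R., Biroli, G. and Mézard, M. (2025). Why diffusion models don't memorize: the role of implicit dynamical regularization in training. arXiv:2505.17638.
- Farghly, T., Dupuis, B., Durmus, A. and Simsekli, U. (2026). Benign overfitting does not occur in diffusion models. arXiv:2607.02671.
- Farghly, T., Rebeschini, P., Deligiannidis, G. and Doucet, A. (2025). Implicit regularisation in diffusion models: an algorithm-dependent generalisation analysis. arXiv:2507.03756.
- Favero, A., Sclocchi, A. and Wyart, M. (2025). Bigger isn't always memorizing: early stopping overparameterized diffusion models. arXiv:2505.16959; *TMLR*, 2026.
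- Garnier-Brun, J., Biggio, L., Beltrame, D., Mézard, M. and Saglietti, L. (2026). Biased generalization in diffusion models. arXiv:2603.03469.
- Hardt, M., Recht, B. and Singer, Y. (2016). Train faster, generalize better: stability of stochastic gradient descent. *ICML*.
- Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *STOC*.
- Jiang, Y., Nagarajan, V., Baek, C. and Kolter, J. Z. (2022). Assessing generalization of SGD via disagreement. *ICLR*.
- Kadkhodaie, Z., Guth, F., Simoncelli, E. and Mallat, S. (2024). Generalization in diffusion models arises from geometry-adaptive harmonic representations. *ICLR*.
- Kindler, G. and O'Donnell, R. (2012). Gaussian noise sensitivity and Fourier tails. *CCC*.
- Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Latourelle-Vigeant, H., Chewi, S., Pooladian, A.-A., Sous, J. and Misiakiewicz, T. (2026). Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.
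- Montanari, A. and Urbani, P. (2025). Dynamical decoupling of generalization and overfitting in large two-layer networks. arXiv:2502.21269.
- Pai, D., Stancevic, D., Ma, Y. and Ambrogioni, L. (2026). Information-theoretic scaling laws for generative diffusion training. arXiv:2610.33337.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206.
- Soloff, J., Barber, R. F. and Willett, R. (2024). Bagging provides assumption-free stability. *JMLR* 25.
- Tardos, G. (2008). Optimal probabilistic fingerprint codes. *Journal of the ACM* 55.
- Urfin, R., Bonnaire, T., Biroli, G. and Mézard, M. (2026). First learn, then memorize: the spectral bias of diffusion models. arXiv:2609.35377.
- Wang, B., Zavatone-Veth, J. and Pehlevan, C. (2026). A random matrix theory perspective on the consistency of diffusion models. arXiv:2602.02908.
- Zhang, H. et al. (2024). The emergence of reproducibility and consistency in diffusion models. *ICML*.
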